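# A Short Proof That Modified Modularity Separates Weak Communities

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified modularity $MQ_{1/2}$ divides the modularity contribution of each module by the square root of its number of internal links. Xu, Wang, Zhang and Zhang showed that, in any undirected network, two disjoint communities in the weak sense score more as separate modules than their union scores as one module. Their argument leads to three inequalities with radicals and to the stationary points of two polynomials. In this paper we give a short proof of the same theorem. One identity expresses the gain from separation as a sum of three terms, and the sign of each term takes a line or two to check. The proof needs no calculus, case analysis or numerical computation. It also covers nonnegative link weights and identifies the only possible tie when the weak condition is made non-strict.

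**Keywords** Complex network; Weak community; Modified modularity; Resolution limit; Elementary proof

## 1 Introduction

Many networks contain groups of nodes with many links inside and comparatively few links to the outside. A standard way to find these groups, called *communities* or *modules*, is to assign a score to every partition of the nodes and maximize it. The best known score is the modularity of Newman and Girvan [6].

Fortunato and Barthélemy [3] showed that modularity has a resolution limit. If two groups share even one link, merging them raises the score once the rest of the network is large enough. Tunable variants of modularity [1, 8] allow the scale of the detected modules to be adjusted. Xu, Wang, Zhang and Zhang [9] introduced one such family, $MQ_\lambda$. Their main result [9, Theorem 1] is a guarantee valid in every network: for $\lambda=1/2$, merging two modules that are communities in the weak sense of Radicchi *et al.* [7] lowers the score. The only earlier proof we know is the one in [9].

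In this paper we prove that theorem directly from the definitions. The idea is to write the score of a module as a reward for each link end outside it, minus a charge for each link end inside it. When two weak communities are separated, the balance improves at every link end of the network. Section 2 recalls the score and Section 3 contains the whole proof. Section 4 gives two examples that mark the limits of the statement, and Section 5 compares the argument with earlier work.

## 2 Modified modularity

Consider a finite undirected network with $L$ links. For a set $S$ of nodes, let $l(S)$ be the number of links with both ends in $S$, and let $o(S)$ be the number with exactly one end in $S$. The total degree of $S$ is $d(S)=2l(S)+o(S)$. The *modified modularity* [9] of a partition $\mathcal P$ is

$$
MQ_\lambda(\mathcal P)=\sum_{S\in\mathcal P}q_\lambda(S),\qquad
q_\lambda(S)=\frac{1}{l(S)^\lambda}\left[\frac{l(S)}{L}-\left(\frac{d(S)}{2L}\right)^2\right].
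\tag{2.1}
$$

Ordinary modularity is the case $\lambda=0$. For (2.1) to be defined, we consider partitions in which every module has an internal link. We write $q$ for $q_{1/2}$, and call a partition *optimal* if it maximizes $MQ_{1/2}$.

## 3 Theoretical results

Following [7], a set $S$ is a *weak community* if its internal degree exceeds its external degree:

$$
o(S)<2l(S). \tag{3.1}
$$

In particular, a weak community has $l(S)>0$.

**Theorem 1** (Xu, Wang, Zhang and Zhang [9]). *Let $M_1$ and $M_2$ be disjoint weak communities in any network. Then*

$$
q(M_1)+q(M_2)>q(M_1\cup M_2).
$$

*Thus merging the modules $M_1$ and $M_2$ strictly decreases $MQ_{1/2}$, however the remaining nodes are partitioned.*

**Proof.** For a set with $l>0$ internal links, $o$ outgoing links and total degree $d$, put

$$
r=\sqrt l,\qquad c=\frac{o}{2\sqrt l}.
$$

Condition (3.1) says that $c<r$. Since $d=2r(r+c)$, definition (2.1) gives

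$$
2L^2q=2Lr-\frac{d^2}{2r}=(2L-d)\,r-d\,c. \tag{3.2}
$$

From now on, symbols with subscript $1$ or $2$ refer to $M_1$ or $M_2$, and symbols without a subscript refer to $M=M_1\cup M_2$. Let $d_0=2L-d_1-d_2\ge0$ be the total degree of the nodes outside $M$. Applying (3.2) to $M_1$, $M_2$ and $M$, with $d=d_1+d_2$, we get

$$
2L^2\big[q(M_1)+q(M_2)-q(M)\big]
=d_0\,(r_1+r_2-r)+d_1\,(r_2+c-c_1)+d_2\,(r_1+c-c_2).
\tag{3.3}
$$

As $d_1,d_2>0$, it is enough to show that the three brackets on the right are positive.

Let $e$ be the number of links between $M_1$ and $M_2$. By (3.1) we have $e\le o_i<2r_i^2$ for $i=1,2$, and hence $e<2r_1r_2$. Therefore

$$
r^2=r_1^2+r_2^2+e<(r_1+r_2)^2, \tag{3.4}
$$

and the first bracket is positive.

A link leaving $M_1$ either leaves $M$ or ends in $M_2$. So $o_1\le o+e$, that is, $r_1c_1\le rc+e/2$. Using $e/2<r_2^2$ and $c_1<r_1$, and then (3.4), we obtain

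$$
(r_1+r_2)\,c_1\;\le\; rc+\frac e2+r_2c_1\;<\;rc+r_2^2+r_2r_1\;\le\;(r_1+r_2)(c+r_2).
\tag{3.5}
$$

Thus the second bracket is positive, and by symmetry so is the third. □

**Corollary 2.** *No module of an optimal partition is a union of two or more pairwise disjoint weak communities.*

**Proof.** On disjoint sets, $l$ is superadditive and $o$ is subadditive. Hence a disjoint union of weak communities is a weak community. If a module were such a union $M_1\cup\dots\cup M_k$ with $k\ge2$, then splitting it into $M_1$ and $M_2\cup\dots\cup M_k$ would increase $MQ_{1/2}$ by Theorem 1. □

The proof of Theorem 1 never uses that the link counts are integers. It therefore holds for nonnegative link weights, with every count replaced by the corresponding total weight.

The calculation in [9] also admits equality in (3.1), and the same proof covers this boundary. Assume only that $l_i>0$ and $o_i\le2l_i$ for $i=1,2$. Then (3.4) and (3.5) hold with $\le$, so

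$$
q(M_1)+q(M_2)\ge q(M).
$$

*Equality holds exactly when $e=2l_1=2l_2$.* Indeed, if $e<2l_2$, the middle step of (3.5) is still strict, and the case $e<2l_1$ is symmetric. If $e=2l_1=2l_2$, then $o_1=o_2=e$, so $c=0$ and $c_1=c_2=r_1=r_2=r/2$. All three brackets in (3.3) then vanish. Two opposite links of a 4-cycle give an instance.

## 4 Examples

Two artificial networks show the limits of Theorem 1. Neither is needed for its proof.

**Two densely joined cliques.** The theorem fails for every $\lambda<1/2$. We check this by letting $L$ grow, as in [9, Eq. (3.6)]. Let $M_1$ and $M_2$ be cliques with $m$ nodes and $t=\binom m2$ links each, joined by $2t-1$ links. Both are weak communities. Put all other links in a separate component. For fixed $m$, as $L\to\infty$,

$$
L\big[q_\lambda(M_1)+q_\lambda(M_2)-q_\lambda(M_1\cup M_2)\big]\longrightarrow 2t^{1-\lambda}-(4t-1)^{1-\lambda}.
$$

Since $4^{1-\lambda}>2$, this limit is negative for large $m$.

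**A hub with many legs.** Here, as in the proof in [9], merging two modules means replacing them by their union. The theorem cannot be extended to say that no optimal module *contains* two disjoint weak communities.

Take a hub $v$ and links $va_i$, $a_ib_i$ for $1\le i\le k$, so that $L=2k$. Each leg $\{a_i,b_i\}$ is a weak community. Let $H$ be the module containing $v$ in an optimal partition. We show that $H$ contains at least two legs when $k$ is large.

Let $\bar l(H)$ count the links with no end in $H$. Substituting $L=l(H)+o(H)+\bar l(H)$ in (2.1), as in [9, Lemma 4], gives

$$
4L^2q(H)=4\,\bar l(H)\sqrt{l(H)}-\frac{o(H)^2}{\sqrt{l(H)}}.
$$

Suppose that $a_i\in H$ and $b_i\notin H$. Moving $b_i$ into $H$ raises $l(H)$, lowers $o(H)$ and preserves $\bar l(H)$, so it raises $q(H)$. The module losing $b_i$ keeps its internal links and loses degree, so its score rises too. This contradicts optimality. Hence $a_i\in H$ implies $b_i\in H$, and since $l(H)>0$, the module $H$ contains a leg.

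If $H$ contains exactly one leg, then $l(H)=2$ and $d(H)\ge k$. The other modules have at most $k-1$ internal links in total, and each satisfies $q(S)\le l(S)/L$. The score is therefore at most

$$
\frac{k-1+\sqrt2}{2k}-\frac1{16\sqrt2}\;\longrightarrow\;\frac12-\frac1{16\sqrt2}\qquad(k\to\infty).
$$

Grouping $v$ with two legs and keeping the other legs separate gives the score

$$
\frac1k-\frac{(k+6)^2}{32k^2}+(k-2)\left(\frac1{2k}-\frac9{16k^2}\right)\;\longrightarrow\;\frac12-\frac1{32}.
$$

The second limit is larger, which proves the claim.

## 5 Discussion

The function $MQ_\lambda$ and Theorem 1 are due to Xu *et al.* [9]. Comparing two partitions that differ by one merger goes back to the analysis of Fortunato and Barthélemy [3]. Our inequality (3.4), with the same short verification, appears in non-strict form as Eq. (3.7) of [9].

From that point the proofs differ. In [9], $L$ is replaced by its lower bound $l_1+l_2+e$, and the problem is expressed through four ratios of link counts. A maximization over a rectangle leaves three inequalities, Eqs. (3.13)–(3.15) there. Two of them are squared to remove radicals and then treated by examining the boundary values and stationary points of polynomials in two variables. One stationary point is located numerically.

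Identity (3.3) and estimate (3.5) replace all of these steps. In the identity, the rest of the network enters through its total degree $d_0$. The fact that $d_0\ge0$ amounts to $L\ge l_1+l_2+e+o/2$, which holds in every network and retains information that the bound in [9] discards. The three auxiliary inequalities never arise.

Related results are known for other normalizations of modularity. Miyauchi and Kawase [5] show that their Z-modularity prefers single cliques to unions of consecutive cliques in a ring of cliques. Avellone *et al.* [2] divide each modularity contribution by a power of the module's relative total degree and derive an exact threshold for a merger to be profitable. These results concern different scores and are not used here. Lancichinetti and Fortunato [4] show that tunable forms of modularity can split large communities before they resolve small ones. Theorem 1 concerns mergers only and does not address that effect.

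## 6 Conclusions

We have given an elementary proof that two disjoint weak communities always contribute more to $MQ_{1/2}$ than their union does. The gain is a combination of the total degrees of the two communities and of the remaining nodes, with three positive coefficients. Up to the common factor $1/(2L^2)$, these coefficients depend only on the links incident with the two communities. This explains why enlarging the rest of the network cannot reverse the comparison.
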